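# Differentially Private Linear Programming without a Curator: The Price of Guaranteed Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Benvenuti, Bialy, Dennis, and Hale privatize a linear program by tightening each sensitive constraint coefficient separately, which guarantees feasibility. We ask how far its sub-optimality can be reduced when the coefficients belong to agents who trust nobody but may interact publicly for any number of rounds. We assume a public strictly feasible point and study small sensitivity. First, for each program with unique primal and dual solutions and data interior to its range, we determine the optimal first-order loss, up to a factor that tends to 1 as $\delta\to0$. If only the constraint matrix is private and no agent owns two entries of one row, then entrywise tightening is optimal in this sense on every such program. Second, for bounded multipliers, $\epsilon\le1$, and $\delta\le10^{-4}\epsilon^2$, we determine the worst-case loss for every ownership pattern within a factor $O(\sqrt{\log(1/\delta)})$. The loss is linear in the number of agents sharing a constraint, but grows as the square root of the number sharing a variable. The bounds extend to small violation probabilities, and show that guaranteed feasibility can cost polynomially more than feasibility with high probability.

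## 1 Introduction

The coefficients of a linear program (LP) often come from several parties. Households contribute loads to a shared power line, and advertisers each know their own prices and budgets. Each party may want its data protected from the others, while the solution must respect limits on capacity or safety.

Benvenuti et al. (2025) give an $(\epsilon,\delta)$-differentially private method whose solution always satisfies the original constraints $Ax\le b$. It raises each sensitive entry of $A$ by a bounded random amount, lowers $b$ similarly, and solves the resulting program. We call this *entrywise tightening*. Its loss can grow with the number of sensitive entries, which is $mn$ for a dense matrix. Although the method is stated for one database, each entry can be perturbed by its owner, so no curator needs to see the raw data.

In this paper we bound the loss of every protocol that keeps this property. The answer depends on who owns which coefficients, as Table 1 illustrates. The main obstruction is that a public transcript leaves each agent with a set of possible inputs, and every combination of these inputs is also possible. A solution with guaranteed feasibility must therefore allow for all agents' worst cases at once, so their errors cannot cancel.

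| Ownership of a dense private $m\times n$ block of $A$ | Lower bound | Upper bound |
|---|---|---|
| One agent per entry, or one per column | $mnL$ | $mnL$ |
| One agent per row, $m\le n$ | $mL+n\sqrt m$ | $mL+n\sqrt m$ |
| $k$ agents, each contributing to every entry | $kmL+n\sqrt k$ | $kmL+n\sqrt{kL}$ |

*Table 1: Worst-case loss with guaranteed feasibility, up to constants, under the conditions of Section 4 and for small sensitivity $\Delta$. The unit is $\Delta/\epsilon$, and $L=\ln(1/\delta)$. Programs may have further variables with public coefficients.*

Our contributions, all for small sensitivity and with a public strictly feasible point, are:

- We give nearly equal lower and upper bounds on the first-order loss at each interior input with unique primal and dual solutions. The upper bound uses two rounds (Theorem 3.1).
- When only $A$ is private, we compute how far entrywise tightening is from this optimum (Corollary 3.2).
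- For bounded multipliers and the parameter range of Section 4, we bound the worst-case loss from both sides, for every ownership pattern and every violation probability $\beta\le\delta/m$. The bounds differ by a factor $\sqrt L$ in one term (Theorems 4.2 and 4.3).
- In the same range, if a separate agent owns the cost vector, we show that always-feasible one-round protocols pay for every sensitive entry of $A$ (Theorem 4.5).

### 1.1 Related Work

Muñoz Medina et al. (2021) study guaranteed feasibility with a curator and private $b$. They prove a lower bound for diagonal $A$ that matches their upper bound within $O(\log m)$. We adapt their argument along a chain of adjacent inputs. Benvenuti et al. (2024, 2025) treat private $A$ and give no lower bounds. Hsu et al. (2014), Ene et al. (2026), and Chu and Zhang (2026) allow constraints to be violated or dropped.

Noisy Lagrangian methods appear in Hsu et al. (2016), with a trusted aggregator, and in Karaca et al. (2021), who have no trusted party but allow capacities to overflow. Our gradient subroutine follows this approach, with the analysis of Nemirovski et al. (2009). The repair step that follows it is a form of iterative refinement.

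Transcript factorization is a standard tool for multi-party privacy (Beimel, Nissim, and Omri 2008; McGregor et al. 2010). Chan, Shi, and Song (2012) use it to prove an $\Omega(\sqrt r)$ error bound for sums over $r$ parties, and our bound for shared variables is a decision version of theirs. Bun, Nelson, and Stemmer (2018) obtain the dependence $\sqrt{r\log(1/\beta)}$ on the failure probability for non-interactive local protocols. Lemma A.2 gives a one-sided, interactive version that continues down to $\beta=0$.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, $(\cdot)_+$ for the entrywise positive part, and $\|M\|_{1,1}=\sum_{i,j}|M_{ij}|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 Preliminaries and Problem Formulation

### 2.1 Linear Programming

For a public polytope $X\subseteq[0,1]^n$ and $A\in\mathbb R^{m\times n}$, consider

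$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\ x\in X. \tag{P}$$

We collect the data in a tableau, with rows $0,\dots,m$ and columns $0,\dots,n$:

$$\Theta=\begin{pmatrix}0&-c^T\\-b&A\end{pmatrix}=\Theta^{\rm pub}+\sum_{p=1}^k\Theta^p .$$

With the convention $x_0=1$, constraint $i$ reads $\sum_{j\ge0}\Theta_{ij}x_j\le0$.

Agent $p$ holds the *share* $\Theta^p$, which vanishes outside a public set $S_p$ of positions other than $(0,0)$. We say that $p$ *owns* these positions and *touches* their rows and columns. The sets $S_p$ may overlap and are not all empty. Let $r_i$ count the agents touching row $i\in[m]$, and let $q_j$ count those touching column $j\in[n]$. Each share lies in a bounded public set $\mathcal D_p\subseteq\mathbb R^{S_p}$, and an *input* is an element of $\prod_p\mathcal D_p$.

Let $V(u)$ be the value of (P) with $b$ replaced by $b-u$, and let $V=V(0)$. A *multiplier* for $V(u)$, or dual solution, is a vector $\mu\ge0$ such that

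$$c^Tx\le V(u)+\mu^T(Ax-b+u)\quad\text{for all }x\in X. \tag{1}$$

**Assumption 2.1.** There are public $x^\circ\in X$, $\gamma>0$, and $W$ such that every input satisfies $Ax^\circ\le b-\gamma\mathbf 1$ and $V-c^Tx^\circ\le W$.

This assumption holds throughout. It is a uniform version of the Slater and common-point assumptions of Benvenuti et al. (2025).

### 2.2 Differential Privacy

**Definition 2.2 (Adjacency).** Two inputs are adjacent if they differ only in one agent's share, by at most $\Delta$ in the norm $\|\cdot\|_{1,1}$.

Our protocols thus protect any databases that generate the shares with sensitivity at most $\Delta$. Our lower bounds concern protocols that protect all adjacent pairs.

**Definition 2.3 (Private protocol).** A protocol has finitely many rounds, in which the agents and a coordinator post messages publicly. The distribution of an agent's message depends only on its share and the earlier messages. The coordinator has no private data, and its last message is the output $\tilde x\in X$. The protocol is *private* if the laws $P,P'$ of the full transcript $T$ on adjacent inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

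Keeping private coins between rounds adds no power, since an agent can resample them given its share and the transcript. The definition does exclude secure aggregation and computational cryptography.

A protocol is *$\beta$-feasible* if $\mathbb P(A\tilde x\le b)\ge1-\beta$ on every input, and *always feasible* if $\beta=0$. Its *loss* on an input is $\mathbb E(V-c^T\tilde x)_+$.

We use composition, post-processing, and group privacy (Dwork and Roth 2014). For inputs joined by $w$ adjacent steps, iterating the definition gives

$$P(E)\le e^{w\epsilon}P'(E)+\delta_w,\qquad \delta_w=\delta\,\frac{e^{w\epsilon}-1}{e^\epsilon-1}. \tag{2}$$

For $\epsilon>0$ and $0<\delta\le1/2$, define

$$s=s(\epsilon,\delta)=\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)\ge1 .$$

Let $\mathrm{TL}(\epsilon,\delta)$ have density proportional to $e^{-\epsilon|z|}$ on $[-s,s]$. This is the truncated Laplace distribution of Geng et al. (2020). Its scalar calibration suffices in every dimension.

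**Lemma 2.4 (Truncated Laplace).** If a vector $v$ has $\ell_1$-sensitivity at most $\Delta$ and $Z$ has independent $\mathrm{TL}(\epsilon,\delta)$ entries, then $v+\Delta Z$ is $(\epsilon,\delta)$-differentially private.

**Lemma 2.5 (Factorization).** Restrict each agent to finitely many shares. Then $T$ has density $\prod_pf_p(\Theta^p,T)$ with respect to a fixed measure, where $f_p$ depends on $T$ only through agent $p$'s messages and the messages preceding them. Consequently:

1. Independent random shares remain independent given $T$.
2. The output of an always-feasible protocol is almost surely feasible for every combination of shares whose factors are all positive.

*Proof.* See Technical Appendix B.1 for both lemmas.

### 2.3 Problem Statements

**Problem 1.** Find the least loss that a private, always-feasible protocol can have on a given LP.

**Problem 2.** Find the least worst-case loss in terms of the ownership pattern and the violation probability.

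**Problem 3.** Decide whether interaction is needed to attain it.

## 3 Private Constraints

This section addresses Problem 1. Entrywise tightening pays for every coefficient because it must protect feasibility at every $x$. Algorithm 1 first locates the solution approximately, and then pays only for each agent's contribution to each constraint at that point.

> **Algorithm 1: Locate, then tighten** (parameter $0<\eta<1$)
>
> 1. Each agent posts its share, adding $\Delta$ times an independent $\mathrm{TL}(\eta\epsilon,\eta\delta)$ variable to each owned entry. This gives $(\hat A,\hat b,\hat c)$ with entrywise error at most $\rho=k\Delta\,s(\eta\epsilon,\eta\delta)$.
> 2. The coordinator posts a solution $\hat x$ of the noisy LP, or $x^\circ$ if there is none.
> 3. Let $s_\eta=s((1-\eta)\epsilon,(1-\eta)\delta)$. For each row $i\in[m]$ that it touches, agent $p$ posts
> $$\textstyle\sum_j\Theta^p_{ij}\hat x_j+\Delta\,\omega_{pi}(s_\eta+Z_{pi}),\qquad \omega_{pi}=\max_{j:(i,j)\in S_p}\hat x_j,$$
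> with independent $Z_{pi}\sim\mathrm{TL}((1-\eta)\epsilon,(1-\eta)\delta)$. Adding these and the public part gives an estimate $\hat g$ of $A\hat x-b$.
> 4. Output a maximizer of $\hat c^Tx$ over $x\in X$ subject to
> $$\hat g+\hat A(x-\hat x)+\rho\|x-\hat x\|_1\mathbf 1\le0,$$
> or $x^\circ$ if there is none.

**Theorem 3.1 (Solution to Problem 1, to first order).** *Fix $\epsilon>0$, $0<\delta\le1/2$, and an input whose shares are interior to the sets $\mathcal D_p$. Suppose that (P) has a unique solution $x^*$ and a unique multiplier $\mu^*$. With empty maxima equal to zero, let*

$$\Psi=\sum_{p=1}^k\sum_{i=1}^m\mu_i^*\max_{j:(i,j)\in S_p}x_j^* .$$

*(a) Every family of private, always-feasible protocols indexed by $\Delta$ satisfies, on this input,*

$$\liminf_{\Delta\to0}\ \mathrm{loss}/\Delta\ \ge\ \big(\lfloor s\rfloor-\tfrac12\big)\Psi .$$

*(b) Algorithm 1 is private and always feasible, and on this input it satisfies $\limsup_{\Delta\to0}\mathrm{loss}/\Delta\le s_\eta\Psi$. Here $s_\eta\to s$ as $\eta\to0$.*

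*Proof.* See Technical Appendix B.2.

Part (a) holds even for protocols designed for this one input. The cost row does not appear in $\Psi$, so privacy for $c$ has no first-order price.

For comparison, entrywise tightening with shift $s'\ge s$ has each agent add $\Delta(s'+Z)$ to each owned entry, where $Z$ has density proportional to $e^{-\epsilon|z|}$ on $[-s',s']$. The coordinator solves the resulting LP, or outputs $x^\circ$ if it is infeasible. The matrix mechanism of Benvenuti et al. (2025) has $s'=s(\epsilon,\delta/(2mn))$. Their clipping at public bounds is inactive at interior inputs when $\Delta$ is small.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that only $A$ is private. Then entrywise tightening satisfies*

$$\lim_{\Delta\to0}\ \mathrm{loss}/\Delta=s'\sum_p\sum_{(i,j)\in S_p}\mu_i^*x_j^* .$$

*If no agent owns two entries of one row, this equals $s'\Psi$. In that case no private, always-feasible protocol improves the first-order loss by more than the factor $s'/(\lfloor s\rfloor-\frac12)$.*

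*Proof.* See Technical Appendix B.2.

This factor tends to 1 as $\delta\to0$, both for $s'=s$ and for the original shift. For other ownership patterns, the available improvement replaces a sum over each agent's part of a row by a maximum.

## 4 Worst-Case Accuracy

Theorem 3.1 is not uniform over programs, because near ties create an additional cost of choosing between solutions. This section accounts for that cost and addresses Problems 2 and 3. Throughout the section,

$$0<\epsilon\le1,\qquad 0<\delta\le10^{-4}\epsilon^2,\qquad 0\le\beta\le\delta/m .$$

Let $L=\ln(1/\delta)$ and $\ell=\ln(1/\beta)$, and define

$$\varphi(r)=\min\{rL,\ \sqrt{r\ell}+\ell\},\qquad R=\sum_{i=1}^m\varphi(r_i),\qquad Q=\sum_{j=1}^n\sqrt{q_j}.$$

When $\beta=0$, we take $\ell=\infty$ and $\varphi(r)=rL$.

**Assumption 4.1 (Bounded multipliers).** For every input and every $u\ge0$ with $\|u\|_1\le\gamma$, there is a multiplier for $V(u)$ in $[0,1]^m$.

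This fixes the scale of the objective. Evaluating (1) at $x^\circ$ shows that it can be arranged by halving $\gamma$ and rescaling $c$.

For the lower bounds, take any ownership pattern and append $m$ variables $y$ with public coefficients. For $\lambda\in\{0,2\}$, consider

$$\begin{aligned}&\text{maximize } (c+\lambda\mathbf 1)^Tx+4\cdot\mathbf 1^Ty\\&\text{subject to } Ax+4y\le b+3\cdot\mathbf 1,\quad (x,y)\in[0,1]^{n+m}.\end{aligned} \tag{$\mathrm H_\lambda$}$$

Here $A,b,c$ are read from $\Theta=\sum_p\Theta^p$, and $\mathcal D_p$ is the ball $\|\Theta^p\|_{1,1}\le1/k$. These programs satisfy both assumptions, with $\gamma=1$ and $W=3m+2n+1$. In the lower bounds, "small $\Delta$" means below a threshold depending only on $k,m,n,\epsilon,\delta$.

**Theorem 4.2 (Lower bound for Problem 2).** *For every ownership pattern and all small $\Delta$, every private $\beta$-feasible protocol for $(\mathrm H_2)$ has worst-case loss $\gtrsim\Delta R/\epsilon$. Every such protocol for $(\mathrm H_0)$ has worst-case loss $\gtrsim\Delta Q/\epsilon$. Hence one of the two programs forces loss*

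$$\gtrsim\frac\Delta\epsilon\,(R+Q).$$

The upper bound uses two subroutines, specified in Technical Appendix B.4. $\mathrm{Solve}(u)$ approximately solves the LP tightened by $u$, possibly violating constraints. $\mathrm{Audit}(x)$ returns a private upper estimate of $Ax-b$. Algorithm 2 cancels the violations of a first solution by mixing it with a second solution that has extra slack in the violated rows.

> **Algorithm 2: Solve, audit, and repair**
>
> 1. Set $x^1=\mathrm{Solve}(0)$, $v^1=(\mathrm{Audit}(x^1))_+$, and $\theta_1=\|v^1\|_1/\gamma$.
> 2. Set $u=v^1/\theta_1$, or $u=0$ if $\theta_1=0$.
> 3. Set $x^2=\mathrm{Solve}(u)$, $v^2=(\mathrm{Audit}(x^2)+u)_+$, and $\theta_2=\|v^2\|_1/\gamma$.
> 4. Output $(x^1+\theta_1x^2+\theta_1\theta_2x^\circ)/(1+\theta_1+\theta_1\theta_2)$.

**Theorem 4.3 (Upper bound for Problem 2).** *Under Assumptions 2.1 and 4.1, Algorithm 2 is private and $\beta$-feasible. On every input, its loss is at most*

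$$2B+\frac{\gamma+W}{\gamma^2}B^2,\qquad\text{where}\quad B\lesssim\frac\Delta\epsilon\big(R+\sqrt L\,Q\big).$$

*If the sets $S_p$ are disjoint, a four-round version has the same guarantees with $B\lesssim\frac\Delta\epsilon\big(R+\sqrt{mn(m+n)}\big)$.*

*Proof.* See Technical Appendices B.3 and B.4 for the two theorems.

The loss is at most $3B$ once $\Delta$ is small enough that $B\le\gamma^2/(\gamma+W)$. The bounds then match up to a constant whenever $\sqrt L\,Q\lesssim R$. They also match for a dense matrix with one agent per row and $m\le n$. In general a factor $\sqrt L$ on $Q$ remains, and we do not know whether it is necessary.

**Remark 4.4.** With one agent, $\varphi(1)=L$ for every allowed $\beta$, so the bounds do not distinguish guaranteed from highly probable feasibility. With many agents they do. Take a dense $n\times n$ matrix with one agent per column, where $L\le n\le1/\delta$. For small $\Delta$, the optimal worst-case loss has order $n^2L\Delta/\epsilon$ when $\beta=0$, and order $n^{3/2}\sqrt L\,\Delta/\epsilon$ when $\beta=\delta/n$.

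A protocol has *one round* if, after seeing any public coins, all agents post once and simultaneously.

**Theorem 4.5 (Solution to Problem 3).** *Suppose that one agent owns the whole cost row and nothing else. Let $N=\sum_p|S_p\cap([m]\times[n])|$. For all small $\Delta$, every private, always-feasible one-round protocol for $(\mathrm H_0)$ has worst-case loss at least $N\Delta/(16\epsilon)$.*

*Proof.* See Technical Appendix B.5.

For example, suppose that the other agents each own one dense row and $m\le n$. In units of $\Delta/\epsilon$, one round then costs $\Omega(mn)$, while four rounds cost $O(mL+n\sqrt m)$.

## 5 Numerical Example

We evaluate the formulas of Section 3 for a line shared by 1000 loads with private coefficients $a_j\in[0,2]$ and one public load:

$$\text{maximize } 2\sum_jx_j+2y\quad\text{subject to }\sum_ja_jx_j+2y\le1001,\quad x_j,y\in[0,1].$$

At $a=\mathbf 1$, the unique solution is $x^*=\mathbf 1$, $y^*=1/2$, and the unique multiplier is 1. If the coefficients are partitioned among $k$ agents, then $\Psi=k$.

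Take $\epsilon=0.1$ and $\delta=10^{-6}$, so that $s\approx108.7$. The optimal first-order loss lies between $107.5\,k\Delta$ and $108.8\,k\Delta$. The original shift is $s'\approx184.7$, so entrywise tightening loses about $184{,}700\,\Delta$ for every $k$. With 1000 owners, no protocol improves on this by more than a factor of 1.72. With 10 owners, Algorithm 1 with small $\eta$ improves on it by a factor of about 170.

## 6 Conclusion

Without a curator, guaranteed feasibility requires a separate safety margin for each agent in each binding constraint that it touches. Under the conditions of Corollary 3.2, entrywise tightening is nearly optimal when those margins cover single coefficients. When agents own larger parts of a row, a second round can reduce the loss substantially. Closing the $\sqrt L$ gap and treating sensitivities that are not small remain open.

# Technical Appendix

## A Bounds for Private Sums

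This appendix uses the parameter range of Section 4, so $\ell\ge L>9$ and $\sqrt\beta\le0.01$. Set $\tau=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

**Lemma A.1.** *Suppose that a uniform sign $\sigma$, independent of the other data, selects between inputs that are $\tau$ adjacent steps apart. For a private protocol, $\bar\sigma=\mathbb E[\sigma\mid T]$ satisfies $\mathbb E\bar\sigma^2\le1/4$.*

*Proof.* Let $f_\pm$ be the densities of $T$ given $\sigma=\pm1$. By (2), $\int(f_\pm-ef_\mp)_+\le\delta_\tau\le2\cdot10^{-4}$. Put $\theta=(e-1)/(e+1)$. Since $\bar\sigma=(f_+-f_-)/(f_++f_-)$,

$$\mathbb E(\pm\bar\sigma-\theta)_+=\frac{1-\theta}2\int(f_\pm-ef_\mp)_+\le\frac{\delta_\tau}2 .$$

The inequality $\bar\sigma^2\le\theta^2+2(|\bar\sigma|-\theta)_+$ now gives $\mathbb E\bar\sigma^2\le0.214+2\delta_\tau<1/4$. ∎

**Lemma A.2 (One-sided sums).** *Let $r\ge1$ agents hold integers $\xi_p\in[0,L/\epsilon]$, where adjacency changes one integer by one. There is a product distribution on inputs, depending only on $r,\epsilon,\delta,\beta$, with the following property. If a function $H$ of a private transcript satisfies $\mathbb P(H<\sum_p\xi_p)\le\beta$ on every input, then*

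$$\mathbb P\Big(H-\sum_p\xi_p\ge c_0\,\varphi(r)/\epsilon\Big)\ge\frac18$$

*under this distribution, where $c_0>0$ is an absolute constant.*

*Proof.* **Case 1: $\ell\le8r$.** Let $\xi_p=\tau(1+\sigma_p)/2$ for independent uniform signs $\sigma_p$. Draw a conditionally independent copy $\sigma'$ of $\sigma$ given $T$, and set $J=\{p:\sigma_p\ne\sigma'_p\}$. By Lemma A.1,

$$\mathbb E|J|=\tfrac12\sum_p(1-\mathbb E\bar\sigma_p^2)\ge3r/8 .$$

Since $|J|\le r$, it follows that $\mathbb P(|J|\ge r/8)\ge2/7$.

Let $\mathcal G$ be generated by $T$, $J$, and the signs outside $J$. By Lemma 2.5, the pairs $(\sigma_p,\sigma_p')$ are independent given $T$, and each pair is exchangeable. Hence the signs in $J$ are independent and uniform given $\mathcal G$. We can write $\sum_p\xi_p=M+\tau\Sigma/2$, where $M$ is $\mathcal G$-measurable and $\Sigma=\sum_{p\in J}\sigma_p$.

Suppose that $|J|\ge r/8$, and set $g=\min\{|J|,\lfloor\ell/6\rfloor\}\ge\ell/64$. Split $J$ into $g$ blocks of size at least $|J|/(2g)$. A sum of $d$ uniform signs has fourth moment at most $3d^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt d/2$ with probability at least $3/32$. Applying this to every block gives

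$$\mathbb P\big(\Sigma\ge\sqrt{|J|g/8}\ \big|\ \mathcal G\big)\ge(3/32)^g>e^{-\ell/2}=\sqrt\beta .$$

By Markov's inequality, $\mathbb P(H<\sum_p\xi_p\mid\mathcal G)\le\sqrt\beta$ except with probability $\sqrt\beta$. Thus, on an event in $\mathcal G$ of probability at least $2/7-0.01>1/4$, we have both $|J|\ge r/8$ and $H\ge M+\frac\tau2\sqrt{|J|g/8}$. Given $\mathcal G$, we have $\Sigma\le0$ with probability at least $1/2$. So with probability at least $1/8$,

$$H-\sum_p\xi_p\gtrsim\sqrt{r\ell}/\epsilon\gtrsim\varphi(r)/\epsilon .$$

**Case 2: $\ell>8r$, including $\beta=0$.** Use the input $\xi=0$, with transcript law $P_0$. Set $a=\min\{L/2,\ell/(2r)\}\ge4$ and $w=\lfloor a/\epsilon\rfloor$. Then $\delta_w\le\sqrt\delta/\epsilon\le0.01$. Define

$$E_p=\{f_p(w,T)<\tfrac12e^{-a}f_p(0,T)\}.$$

If only agent $p$ changes its input to $w$, then $E_p$ has probability at most $\frac12e^{-a}P_0(E_p)$. By (2), $P_0(E_p)\le\frac12P_0(E_p)+\delta_w$, so $P_0(E_p)\le0.02$. Let $J$ be the set of agents for which $E_p$ does not occur. Markov's inequality gives $P_0(|J|\ge r/2)\ge0.96$.

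Fix a set $J_0$ of at least $r/2$ agents. If these agents hold $w$ and the others hold 0, then $H<rw/2$ is an underestimate. The factorization therefore gives

$$\beta\ge(e^{-a}/2)^r\,P_0(J=J_0,\ H<rw/2).$$

Summing over $J_0$ yields $P_0(|J|\ge r/2,\ H<rw/2)\le4^re^{ra}\beta\le\beta^{1/4}\le0.1$. With probability at least $0.86$, we conclude that

$$H\ge rw/2\ge\min\{rL,\ell\}/(8\epsilon)\gtrsim\varphi(r)/\epsilon .\qquad∎$$

## B Omitted Proofs

### B.1 Proofs of Lemmas 2.4 and 2.5

For Lemma 2.4, let $|v_a-v'_a|=t_a\Delta$ with $\sum_at_a\le1$. Where both output densities are positive, their ratio is at most $e^\epsilon$. Since $t_a\le1\le s$, coordinate $a$ of $v+\Delta Z$ leaves the support of $v'_a+\Delta Z_a$ with probability

$$\frac{e^{\epsilon t_a}-1}{2(e^{\epsilon s}-1)}=\delta\,\frac{e^{\epsilon t_a}-1}{e^\epsilon-1}\le\delta t_a,$$

by convexity. These probabilities sum to at most $\delta$. ∎

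For Lemma 2.5, let $\nu$ be the transcript law when each agent draws each message from the average of its finitely many possible message distributions. Let $f_p$ be the product of the densities of agent $p$'s messages with respect to these averages. The chain rule gives the factorization, and Bayes' rule gives part 1. For each input, the transcripts with positive density and an infeasible output form a $\nu$-null set. Taking the union over the finitely many inputs gives part 2. ∎

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

We use two facts.

- **(F1)** If points $x\in X$ satisfy $Ax\le b+o(1)$ and $c^Tx\ge V-o(1)$, then $x\to x^*$. This follows from compactness and uniqueness.
- **(F2)** $V(u)=V-\mu^{*T}u+o(\|u\|)$. Indeed, $V(\cdot)$ is concave and finite near 0, and its only supergradient there is $-\mu^*$.

**Part (a).** Let $h=\lfloor s\rfloor$, so that $\delta_h\le1/2$. For each agent $p$ touching a row $i\in[m]$, choose an index $j(p,i)$ attaining the maximum in $\Psi$. Restrict agent $p$ to the shares obtained by raising one such entry by $t\Delta$, with $t\in\{0,\dots,2h\}$. These lie in $\mathcal D_p$ when $\Delta$ is small.

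Let $K_{pi}(T)$ be the largest $t\le2h$ for which raising entry $(i,j(p,i))$ by $t\Delta$ gives a positive factor $f_p$, or 0 if there is none. Fix $(p,i)$, and let $P_t$ be the transcript law when only this entry is raised by $t\Delta$. Then $P_t(K_{pi}<t)=0$. For $1\le t\le h$, inequality (2) gives

$$P_0(K_{pi}\ge t)\ge1-\delta_t,\qquad P_t(K_{pi}\ge h+t)\ge1-\delta_h\ge\delta_h .$$

Applying (2) once more,

$$P_0(K_{pi}\ge h+t)\ge e^{-t\epsilon}(\delta_h-\delta_t)=\delta_{h-t}.$$

Summing these tail probabilities gives $\mathbb EK_{pi}\ge h-\delta_h\ge h-\frac12$ on the given input.

Now fix a row $i$. By Lemma 2.5, the output remains feasible when every agent touching that row raises its chosen entry by $K_{pi}\Delta$. Hence $(b-A\tilde x)_i\ge\Delta\sum_pK_{pi}\tilde x_{j(p,i)}$ almost surely. By (1),

$$\frac{\rm loss}\Delta\ge\sum_{p,i}\mu_i^*\,\mathbb E\big[K_{pi}\tilde x_{j(p,i)}\big]\ge\big(h-\tfrac12\big)\Psi-2hk\|\mu^*\|_1\,\mathbb E\|\tilde x-x^*\|_\infty .$$

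Along any sequence $\Delta\to0$ on which $\mathrm{loss}/\Delta$ is bounded, the loss tends to zero. Then $\tilde x\to x^*$ in probability by (F1), and the last term vanishes.

**Part (b).** Step 1 is $(\eta\epsilon,\eta\delta)$-private by Lemma 2.4. In step 3, a message with $\omega_{pi}=0$ is identically zero. After division by $\omega_{pi}$, agent $p$'s remaining noiseless messages have total $\ell_1$-sensitivity at most $\Delta$. Lemma 2.4 and composition prove privacy.

Write $\hat g=A\hat x-b+\Delta\zeta$, where $\zeta_i=\sum_p\omega_{pi}(s_\eta+Z_{pi})\ge0$. The left side of constraint $i$ in step 4 lies in

$$(Ax-b)_i+\Delta\zeta_i+\big[0,\ 2\rho\|x-\hat x\|_1\big]. \tag{3}$$

Thus the output is always feasible.

All noise variables are bounded, and the following estimates are uniform over their values. For a large enough constant $C$, an optimizer for $V(C\Delta\mathbf 1)$ is feasible in step 2. Hence $c^T\hat x\ge V-O(\Delta)$ and $A\hat x\le b+O(\Delta)$, so $\hat x\to x^*$.

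Fix $\alpha>0$, and let $x'$ be an optimizer for $V(\Delta(\zeta+\alpha\mathbf 1))$. Then $x'\to x^*$, so $2\rho\|x'-\hat x\|_1=o(\Delta)$. By (3), $x'$ is feasible in step 4 for small $\Delta$. Therefore $c^T\tilde x\ge c^Tx'-\rho\|\tilde x-x'\|_1$. This implies $\tilde x\to x^*$, so the subtracted term is $o(\Delta)$. By (F2),

$$V-c^T\tilde x\le\Delta\,\mu^{*T}(\zeta+\alpha\mathbf 1)+o(\Delta).$$

Finally, $\mathbb E[\mu^{*T}\zeta]\to s_\eta\Psi$, and $\alpha$ is arbitrary. ∎

**Corollary 3.2.** The tightened matrix is $A+\Delta Y$, where $Y\ge0$ is bounded and $\mathbb EY_{ij}$ is $s'$ times the number of owners of $(i,j)$. For fixed $\alpha>0$, an optimizer for $V(\Delta(Yx^*+\alpha\mathbf 1))$ tends to $x^*$, so it satisfies the tightened constraints for small $\Delta$. By (F2) and the arbitrariness of $\alpha$, we get $V-c^T\tilde x\le\Delta\mu^{*T}Yx^*+o(\Delta)$. In particular, $\tilde x\to x^*$. Conversely, (1) gives $V-c^T\tilde x\ge\Delta\mu^{*T}Y\tilde x$. Taking expectations proves the limit, and Theorem 3.1(a) gives the comparison. ∎

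### B.3 Proof of Theorem 4.2

In $(\mathrm H_\lambda)$ we have $\|\Theta\|_{1,1}\le1$. For any $x$ and any tightening $u\in[0,1]^m$, the best $y$ makes every constraint tight and lies in $[1/4,1]^m$. The resulting objective value is

$$3m-\|u\|_1+\lambda\mathbf 1^Tx-\sum_{i,j\ge0}\Theta_{ij}x_j . \tag{4}$$

Thus $\mathbf 1$ is a multiplier. Together with the feasible point $(0,0)$, this verifies both assumptions with the stated $\gamma$ and $W$. All shares used below lie in $\mathcal D_p$ for small $\Delta$. Write $(x,y)$ for the output, and put $h_i=3-4y_i$.

**Shared constraints ($\lambda=2$).** For each row $i\in[m]$ and each agent $p$ touching it, set one owned entry of that row to $\Delta\xi_{pi}$, where $\xi_{pi}$ is an integer in $[0,L/\epsilon]$. Set all other entries to zero. For small $\Delta$, every entry of $\Theta$ is at most $2/m$. Define

$$H_i=h_i+\tfrac2m\|\mathbf 1-x\|_1 .$$

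Feasibility gives $h_i\ge\sum_j\Theta_{ij}x_j$, and hence $H_i\ge\Delta\sum_p\xi_{pi}$. The output has objective value $2n+3m-\sum_iH_i$. Comparing with (4) at $x=\mathbf 1$, its sub-optimality is at least

$$\sum_i\Big(H_i-\Delta\sum_p\xi_{pi}\Big),$$

and every term is non-negative when the output is feasible.

Draw the rows independently from the distributions in Lemma A.2. For a row with $r_i\ge1$, condition on the other rows and apply that lemma to $H_i/\Delta$. With probability at least $1/8-\beta$, the output is feasible and term $i$ is at least $c_0\Delta\varphi(r_i)/\epsilon$. Summing over $i$ gives average loss $\gtrsim\Delta R/\epsilon$.

**Shared variables ($\lambda=0$).** For each column $j\in[n]$ and each agent $p$ touching it, set one owned entry of that column to $-\tau\Delta\sigma_{pj}/2$, using independent uniform signs. Set all other entries to zero, and let $\Sigma_j=\sum_p\sigma_{pj}$. By (4), a feasible output has sub-optimality at least

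$$\frac{\tau\Delta}2\sum_j\big((\Sigma_j)_+-\Sigma_jx_j\big).$$

Lemmas 2.5 and A.1 give $\mathbb E\,\mathrm{Var}(\Sigma_j\mid T)\ge3q_j/4$. So the centered variable $\mathbb E[\Sigma_j\mid T]$ has variance at most $q_j/4$, and

$$\mathbb E[\Sigma_jx_j]\le\tfrac12\,\mathbb E\big|\mathbb E[\Sigma_j\mid T]\big|\le\tfrac14\sqrt{q_j}.$$

Hölder's inequality and $\mathbb E\Sigma_j^4\le3q_j^2$ give $\mathbb E(\Sigma_j)_+\ge\frac12\sqrt{q_j/3}\ge0.28\sqrt{q_j}$. Term $j$ lies in $[0,|\Sigma_j|]$, so discarding infeasible outputs removes at most $\sqrt{\beta q_j}\le0.01\sqrt{q_j}$ from its expectation. The average loss is therefore at least $0.01\,\tau\Delta Q$. ∎

### B.4 Proof of Theorem 4.3

For $u\ge0$ with $\|u\|_1\le\gamma$ and $x\in X$, define

$$G(u,x)=V(u)-c^Tx+2\|(Ax-b+u)_+\|_1 .$$

Assumption 4.1 and (1) imply

$$\|(Ax-b+u)_+\|_1\le G(u,x),\qquad V-c^Tx\le\|u\|_1+G(u,x). \tag{5}$$

Each of the four subroutine calls will be $(\epsilon/4,\delta/4)$-private, so Algorithm 2 is private by composition.

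**The subroutine Solve.** For $z=(x,\mu)\in\mathcal Z=X\times[0,2]^m$, let

$$F(z)=(A^T\mu-c,\ b-u-Ax).$$

Let $d_a$ be the number of agents contributing to coordinate $a$ of $F$, so $d_a$ is some $q_j$ or $r_i$. Let $F_{\max}>0$ be a public bound on $\|F\|_\infty$, and set

$$\kappa=\frac{20\Delta\sqrt{\ln(4/\delta)}}\epsilon,\qquad w_a=\kappa\Big(\sqrt{d_a}+\frac1{m+n}\Big),\qquad I=\Big\lceil\frac{F_{\max}^2(m+n)^2}{\kappa^2}\Big\rceil .$$

Start from a public $z_1\in\mathcal Z$. At step $t\le I$, each agent posts its contribution to $F(z_t)$, with independent $\mathcal N(0,I\kappa^2)$ noise on each coordinate that it touches. Call the total, including the public part, $\hat F_t=F(z_t)+\chi_t$. The coordinator sets

$$z_{t+1}=\arg\min_{z\in\mathcal Z}\ \langle\hat F_t,z\rangle+\frac I2\sum_aw_a(z_a-z_{t,a})^2 .$$

The subroutine returns $\bar x$, where $(\bar x,\bar\mu)$ is the average of $z_1,\dots,z_I$.

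Each contribution has $\ell_2$-sensitivity at most $3\Delta$. By Bun and Steinke (2016), the $I$ adaptive Gaussian releases are $(\varrho+2\sqrt{\varrho\ln(4/\delta)},\,\delta/4)$-private with $\varrho=9\Delta^2/(2\kappa^2)$. The first parameter is at most $\epsilon/4$.

Let $\mathcal L(x,\mu)=c^Tx-\mu^T(Ax-b+u)$. Then $\langle F(z_t),z_t-z\rangle=\mathcal L(x,\mu_t)-\mathcal L(x_t,\mu)$. Weak duality gives

$$G(u,\bar x)\le\max_x\mathcal L(x,\bar\mu)-\min_\mu\mathcal L(\bar x,\mu)=\max_{z\in\mathcal Z}\frac1I\sum_t\langle F(z_t),z_t-z\rangle .$$

Projection in the weighted norm is non-expansive. Telescoping the squared distances to $z$ therefore gives, for every $z\in\mathcal Z$,

$$\frac1I\sum_t\langle\hat F_t,z_t-z\rangle\le2\sum_aw_a+\frac1{2I^2}\sum_{t,a}\frac{\hat F_{t,a}^2}{w_a}.$$

Here $\mathbb E\hat F_{t,a}^2\le F_{\max}^2+I\kappa^2d_a\le Iw_a^2$. The noise satisfies $\mathbb E\langle\chi_t,z_t\rangle=0$ and $\mathbb E\max_z\langle I^{-1}\sum_t\chi_t,z\rangle\le2\kappa\sum_a\sqrt{d_a}$. Combining these bounds, and using $\sqrt{rL}\le\varphi(r)$,

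$$\mathbb EG(u,\bar x)\le\frac92\sum_aw_a\le9\kappa\Big(\sum_i\sqrt{r_i}+Q\Big)\lesssim\frac\Delta\epsilon\big(R+\sqrt L\,Q\big). \tag{6}$$

**A one-round Solve for disjoint ownership.** Each agent instead posts its share with Laplace noise of scale $4\Delta/\epsilon$ on each owned entry. The coordinator maximizes $\hat c^Tx-2\|(\hat Ax-\hat b+u)_+\|_1$ over $X$. If $E$ is the noise tableau, this objective differs from its noiseless version by at most $2\sqrt{(m+1)(n+1)}\,\|E\|_{\rm op}$. Hence $G$ at the maximizer is at most twice that amount. For independent centered entries, Latała (2005) proves

$$\mathbb E\|E\|_{\rm op}\lesssim\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EE_{ij}^4\Big)^{1/4}.$$

This replaces (6) by $\mathbb EG\lesssim\sqrt{mn(m+n)}\,\Delta/\epsilon$.

**The subroutine Audit.** For each row $i\in[m]$ that it touches, agent $p$ posts $\sum_j\Theta^p_{ij}x_j+\Delta Z_{pi}$, with independent $Z_{pi}\sim\mathrm{TL}(\epsilon/4,\delta/4)$. This is private by Lemma 2.4. The coordinator returns

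$$(Ax-b)_i+\Delta\Big(\sum_pZ_{pi}+t_i\Big),\qquad t_i=\min\Big\{r_i\,s\big(\tfrac\epsilon4,\tfrac\delta4\big),\ \tfrac{48}\epsilon\big(\sqrt{r_i\ell}+\ell\big)\Big\},$$

where the first term is used when $\beta=0$. If the first term attains the minimum, the result is never an underestimate.

Otherwise, note that $Z_{pi}$ is symmetric and $|Z_{pi}|$ is stochastically dominated by an exponential variable with mean $4/\epsilon$. Hence $\mathbb Ee^{tZ_{pi}}\le e^{32t^2/\epsilon^2}$ for $|t|\le\epsilon/8$. Chernoff's bound shows that row $i$ is underestimated with probability at most

$$\exp\Big(-\min\Big\{\frac{\epsilon^2t_i^2}{128r_i},\frac{\epsilon t_i}{16}\Big\}\Big)\le\beta^3 .$$

So both audits are upper bounds except with probability $2m\beta^3\le\beta$. In either case, $\sum_i\mathbb E(\sum_pZ_{pi}+t_i)_+\lesssim R/\epsilon$.

**Repair.** If both audits are upper bounds, then

$$(Ax^1-b)+\theta_1(Ax^2-b)+\theta_1\theta_2(Ax^\circ-b)\le v^1+\theta_1(v^2-u)-\theta_1\|v^2\|_1\mathbf 1\le0 .$$

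This proves $\beta$-feasibility.

Let $G^1=G(0,x^1)$ and $G^2=G(u,x^2)$. By (5) and the subroutine bounds, there is a $B$ of the stated size that bounds $\mathbb EG^1$ and $\mathbb E\|v^1\|_1$. The same $B$ bounds the conditional expectations of $G^2$ and $\|v^2\|_1$ given step 1. Since the denominator in step 4 is at least one, (5) gives

$$(V-c^T\tilde x)_+\le G^1+\theta_1(\gamma+G^2)+\theta_1\theta_2W .$$

Taking expectations bounds the loss by $B+\frac B\gamma(\gamma+B)+\frac{B^2}{\gamma^2}W$, as claimed. ∎

### B.5 Proof of Theorem 4.5

Set each owned entry of $A$ to $\tau\Delta\,\xi_{pij}$, using independent uniform bits, and set $b=0$. The cost agent draws an independent uniform $z\in\{0,1\}^n$ and holds $c=\tau\Delta N(2z-\mathbf 1)$. Any other contributions to $c$ are zero. These shares are admissible for small $\Delta$.

Suppose that agent $p$ owns $n_{pi}$ entries in row $i$ of $A$. Define

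$$\phi_{pi}(x)=\max_{\xi'}\sum_{j\in[n]:\,(i,j)\in S_p}\xi'_{ij}x_j,$$

where the maximum is over that agent's bit patterns with a positive factor $f_p$. This function is non-decreasing and 1-Lipschitz in each of its $n_{pi}$ arguments. Because the protocol has one round, the function is determined by the public coins and agent $p$'s message. These and the bits $\xi$ are jointly independent of $z$.

For the output $(x,y)$, again put $h_i=3-4y_i$. Lemma 2.5 gives $h_i\ge\tau\Delta\sum_p\phi_{pi}(x)$, and so

$$\sum_ih_i\ge\tau\Delta\sum_{p,i}\phi_{pi}(z)-\tau\Delta N\|x-z\|_1 .$$

The output has objective value $c^Tz-\tau\Delta N\|x-z\|_1+3m-\sum_ih_i$, while (4) gives $V\ge c^Tz+3m-\mathbf 1^TAz$. Since $\mathbb E[\mathbf 1^TAz]=\tau\Delta N/4$, the average loss is at least

$$\tau\Delta\Big(\sum_{p,i}\mathbb E\phi_{pi}(z)-\frac N4\Big). \tag{7}$$

The true bit pattern almost surely has a positive factor. Evaluating $\phi_{pi}$ at the agent's own row of bits therefore gives expectation at least $n_{pi}/2$. Now replace the arguments $\xi_{pij}$ by $z_j$, one at a time. At step $j$, let $d\in[0,1]$ be the increase in $\phi_{pi}$ when argument $j$ moves from 0 to 1, with the other arguments at their current values. Then $d$ is independent of $z_j$, so the expected decrease at this step is

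$$\mathbb E[(\xi_{pij}-z_j)d]=\tfrac12\mathbb E[\sigma d],\qquad\sigma=2\xi_{pij}-1 .$$

Condition on $z$ and all other bits. Then $d$ is a function of $T$, and Lemma A.1 gives $\mathbb E[\sigma d]\le\frac12\mathbb E|\bar\sigma|\le1/4$. Each replacement thus costs at most $1/8$, so $\mathbb E\phi_{pi}(z)\ge3n_{pi}/8$. Substituting into (7) gives average loss at least $\tau\Delta N/8\ge N\Delta/(16\epsilon)$. ∎
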